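# Counting Robustly Forward Invariant Unions of Hyperrectangles for Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-monotone embedding systems certify invariant hyperrectangles and, through the backward-time dynamics, invariant complements of hyperrectangles. This work asks how many separate invariant sets any refinement of that method can deliver. We bound the number of pairwise disjoint robustly forward invariant sets that are finite unions of compact axis-aligned hyperrectangles, assuming that the disturbance can push each component of the vector field strictly above and below a nominal value. In the plane, if one nominal component is a polynomial of degree $k$, then at most $k(k-1)/2$ such sets are free of nominal equilibria. For every odd $k\ge3$ the embedding method attains this bound, on a system whose other component has degree below $7k$. In dimension $n$, if all nominal components have degree at most $k\ge2$, then there are at most $k^{c_n}$ disjoint sets, where $c_n$ depends only on $n$. For hyperrectangles with interior hyperrectangular holes, the bound improves to $nk^n$.

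## I. Introduction

A system with several operating regimes is often verified by enclosing each regime in its own invariant set. Abate and Coogan [1] obtain such sets for systems with disturbances from a deterministic monotone embedding system. The forward-time embedding yields invariant hyperrectangles, and the backward-time embedding yields hyperrectangles that may be cut out of them. In the case study of [1], the two together produce a rectangular annulus around the oscillation of a planar cubic system.

The method can be refined by using the tight decomposition functions of [2], or by combining many hyperrectangles through unions and intersections. Bounded sets obtained in these ways are, up to closure, finite unions of hyperrectangles. We therefore study all invariant sets of this form, regardless of how they are computed or how many pieces they have.

For planar oscillations, counting such sets is a restricted form of Hilbert's sixteenth problem. Christopher and Lloyd [3] showed that a vector field of degree $k$ can have on the order of $k^2\log k$ limit cycles. Recent preprints give a lower bound of order $k^4$ [4] and a finite upper bound for each degree [5]. In higher dimensions, a polynomial field can have infinitely many limit cycles [6]. The closest result to ours that we know is the quadratic ceiling of [7], which limits a particular way of *constructing* vector fields. Our bounds limit the *certificates*, for all fields of a given degree.

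Throughout, the disturbance must be able to push each component strictly to both sides of a nominal field. This holds for the additive disturbance in the case study of [1]. Under this assumption we make three contributions.

(a) In the plane, a degree bound $k$ on just one nominal component allows at most $k(k-1)/2$ disjoint invariant unions of rectangles without nominal equilibria. Thus only a vanishing fraction of the cycles in [4] can be enclosed separately in such sets.

(b) For odd $k\ge3$ this number is exact, and the annuli of [1] already attain it, with a second component of degree below $7k$. In the worst case, more elaborate unions of rectangles gain nothing.

(c) In each fixed dimension, the number of disjoint invariant unions of hyperrectangles is polynomially bounded in the degree of the nominal field. For hyperrectangles with interior holes, the maximum has order $k^n$.

The planar argument borrows from relaxation oscillation theory [8] the idea of following a nullcline to a fold, although we assume no separation of time scales. Replicating a planar system with Chebyshev polynomials is also a known device; see [7] and the earlier pullback construction in [3].

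## II. Notation

We write $\preceq$ for the componentwise order and $[x,\widehat x]$ for the compact hyperrectangle with corners $x\preceq\widehat x$. The $i$th unit vector is $e_i$, and $\partial_i:=\partial/\partial x_i$. The Chebyshev polynomial $T_k$ is defined by $T_k(\cos\theta)=\cos k\theta$. For $|c|<1$, the equation $T_k=c$ has $k$ simple real roots.

## III. Preliminaries on Rectilinear Invariant Sets

Consider
$$\dot x=F(x,w),\qquad x\in\mathbb R^n,\quad w\in\mathcal W=[\underline w,\overline w],\tag{1}$$
with $n\ge2$ and $F$ locally Lipschitz. A set is *robustly forward invariant* if no solution starting in it leaves it under any piecewise continuous disturbance. It is *robustly backward invariant* if it has this property for $-F$.

A *decomposition function* for $F$ is a locally Lipschitz map $d(x,w,\widehat x,\widehat w)$ with $d(x,w,x,w)=F(x,w)$, such that $d_i$ is nondecreasing in $w$ and in $x_j$ for $j\ne i$, and nonincreasing in $\widehat x$ and $\widehat w$. We call $[x,\widehat x]$ *forward certified* if, for some such $d$,
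$$d(\widehat x,\overline w,x,\underline w)\preceq0\preceq d(x,\underline w,\widehat x,\overline w).\tag{2}$$
We call it *backward certified* if it is forward certified for $-F$.

**Proposition 1** ([1, Theorems 1 and 2]). *A forward certified hyperrectangle is robustly forward invariant. A backward certified hyperrectangle is robustly backward invariant, and its complement is robustly forward invariant.*

In the plane, a *certified annulus* is a set $X\setminus\operatorname{int}Y$, where $X$ is forward certified and $Y\subset\operatorname{int}X$ is backward certified.

**Definition 1.** A set is *rectilinear* if it is a nonempty finite union of compact hyperrectangles. ∎

**Definition 2.** A continuous map $f:\mathbb R^n\to\mathbb R^n$ is *nominal on* $\Omega$ for (1) if
$$\min_{w\in\mathcal W}F_i(x,w)<f_i(x)<\max_{w\in\mathcal W}F_i(x,w)$$
for all $x\in\Omega$ and all $i$. ∎

For instance, if $F(x,w)=f(x)+w$ and $0\in\operatorname{int}\mathcal W$, then $f$ is nominal everywhere, however small $\mathcal W$ is. Some such hypothesis is needed, since every set is invariant when $F\equiv0$. On a compact set, a continuous map sufficiently close to a nominal field is again nominal.

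All of our upper bounds rest on the next lemma. It says that each coordinate may be moved independently in its nominal direction without leaving the set.

**Lemma 1.** *Let $K$ be rectilinear and robustly forward invariant, and let $f$ be nominal on $K$. For each $x\in K$ there is $\delta>0$ such that $K$ contains every $y$ with*
$$\|y-x\|_\infty<\delta\quad\text{and}\quad(y_i-x_i)f_i(x)\ge0\ \text{ for all }i.$$

*Proof.* Choose $\delta$ so that the open cube $U$ of radius $\delta$ about $x$ has two properties. First, whether $y\in U$ belongs to $K$ depends only on the vector of signs of $y-x$. Second, for each $i$ and $s\in\{-1,1\}$ with $sf_i(x)\ge0$, some constant $w$ gives $sF_i(\cdot,w)>0$ on $U$. The first property is available because $K$ is rectilinear, and the second because $f$ is nominal.

Take such $i,s,w$, and take $y\in K\cap U$ with $y_i=x_i$. The solution from $y$ under $w$ remains in $K$, and its $i$th coordinate initially moves strictly in direction $s$. One of the hyperrectangles forming $K$ contains this solution at a sequence of positive times tending to zero. Being a closed product of intervals, that hyperrectangle contains $y+tse_i$ for all small $t\ge0$.

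Hence, in a sign vector belonging to $K$, a zero in position $i$ may be replaced by $s$. Starting from the zero vector and changing one entry at a time proves the claim. ∎

In particular, for $x\in K$ and $s\in\{-1,1\}$,
$$x+tse_i\notin K\text{ for all small }t>0\quad\Longrightarrow\quad sf_i(x)<0.\tag{3}$$

**Remark 1.** Suppose $f$ is nominal everywhere. Let $S$ be a nonempty bounded set formed from the forward invariant sets of Proposition 1 by finitely many unions and intersections. Its closure is rectilinear, and is robustly forward invariant by continuous dependence on initial conditions.

Taking the closure adds no zero of $f$, because Lemma 1 excludes zeros from the boundary of a certified hyperrectangle. It also preserves disjointness. If two such closures meet, their intersection has interior by Lemma 1, whereas each closure adds only points of finitely many hyperplanes. Our bounds therefore apply to these sets. ∎

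## IV. An Upper Bound for Planar Systems

In this section $n=2$, and we count invariant sets on which $f$ has no zero. For an additive disturbance with $0\in\operatorname{int}\mathcal W$, each such set contains a periodic orbit of $\dot x=f(x)$ by the Poincaré–Bendixson theorem.

A *fold* of $f_1$ is a point at which $f_1=\partial_1f_1=0$.

**Lemma 2.** *Let $K\subset\mathbb R^2$ be rectilinear and robustly forward or backward invariant. Suppose $f$ is nominal on $K$, has no zero in $K$, and has $f_1\in C^1$. Then $K$ contains at least two folds of $f_1$.*

*Proof.* Replacing $(F,f)$ by $(-F,-f)$ if necessary, assume forward invariance. Among the points of $K$ with least $x_2$, take a maximal horizontal segment. By (3), $f_2>0$ on this segment, $f_1>0$ at its left endpoint, and $f_1<0$ at its right endpoint. Hence the compact set
$$C^+:=\{x\in K\mid f_1(x)=0,\ f_2(x)\ge0\}$$
is nonempty. Let $p$ maximize $x_2$ over $C^+$. Since $f(p)\ne0$, we have $f_2(p)>0$.

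Suppose $\partial_1f_1(p)\neq0$. The implicit function theorem gives points $q$ arbitrarily near $p$ with $f_1(q)=0$ and $q_2>p_2$. These points lie in $K$ by Lemma 1, which places no restriction on the sign of $q_1-p_1$ because $f_1(p)=0$. They also satisfy $f_2(q)>0$, contradicting the choice of $p$. Thus $p$ is a fold with $f_2(p)>0$.

Starting from the top of $K$ and minimizing $x_2$ gives, in the same way, a fold at which $f_2<0$. ∎

**Theorem 1.** *Let $K_1,\dots,K_N\subset\mathbb R^2$ be pairwise disjoint rectilinear sets, each robustly forward or backward invariant for (1). Suppose $f$ is nominal and nowhere zero on their union. If $f_1$ is a polynomial of degree at most $k$, then*
$$N\le\frac{k(k-1)}2.$$

*Proof.* Assume $N\ge1$. The proof of Lemma 2 shows that $f_1$ changes sign along a horizontal segment, so $\partial_1f_1$ is not the zero polynomial. Each of its irreducible factors divides $f_1-c$ for at most one constant $c$.

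We may therefore choose a small $c$ such that $f_1-c$ and $\partial_1f_1$ are coprime, while $(f_1-c,f_2)$ remains nominal and nowhere zero on $\bigcup_jK_j$. By Bézout's theorem, $f_1-c$ has at most $k(k-1)$ folds. By Lemma 2, each $K_j$ contains two of them. ∎

Theorem 1 requires no regularity of $f_2$ beyond continuity. Lemma 2 also identifies points that no refinement can remove.

**Example 1.** The case study of [1] has an additive disturbance and the nominal field
$$f(x)=\begin{bmatrix}-x_2+x_1(4-4x_1^2-x_2^2)\\ x_1+x_2(4-x_1^2-4x_2^2)\end{bmatrix}.$$
The fold equations reduce to $x_2=8x_1^3$ and $64x_1^6+12x_1^2=4$, so the only folds are $\pm(1/2,1)$. Every robustly forward invariant rectilinear set without a zero of $f$ contains both points, for every $\mathcal W$ with $0\in\operatorname{int}\mathcal W$. In particular, no two such sets are disjoint. ∎

## V. Attaining the Bound with Forward- and Backward-Time Embeddings

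In this section we construct certified annuli for
$$\dot x=f(x)+w,\qquad\mathcal W=[-\omega,\omega]^2,\quad\omega>0.\tag{4}$$
Each annulus is modeled on the field
$$g(\xi,\eta):=\begin{bmatrix}\tfrac32\xi-\xi^3+\eta\\ \tfrac32\eta-\eta^3-\xi\end{bmatrix}.$$

**Lemma 3.** *There is $\gamma>0$ with the following property. Let $f$ be polynomial, and let $(\xi,\eta)=(\varphi_1(x_1),\varphi_2(x_2))$ map a rectangle diffeomorphically onto $[-2,2]^2$. Suppose that on this rectangle each $\varphi_i'f_i$ has the same sign as a function within $\gamma$ of $g_i(\xi,\eta)$. Then the set*
$$\tfrac12\le\|(\xi,\eta)\|_\infty\le2$$
*contains no zero of $f$ and is a certified annulus for (4) for all sufficiently small $\omega$.*

*Proof.* Put $r^2=\xi^2+\eta^2$. At a zero of $g$, the equations $\xi g_1+\eta g_2=0$ and $\eta g_1-\xi g_2=0$ give
$$\tfrac32r^2=\xi^4+\eta^4\ge\tfrac12r^4,\qquad r^2=\xi\eta(\xi^2-\eta^2)\le\tfrac14r^4.$$
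For $r\ne0$ these require both $r^2\le3$ and $r^2\ge4$. Thus $g$ vanishes only at the origin.

The outward normal component of $g$ is at most $-3$ on each edge of $[-2,2]^2$, and at least $1/8$ on each edge of $[-\frac12,\frac12]^2$. For small $\gamma$, therefore, $f$ has no zero in the annulus, points strictly into the outer rectangle, and points strictly out of the inner one.

Following [2], set
$$d_1(x,w,\widehat x,\widehat w)=w_1+\begin{cases}\min_{y\in[x_2,\widehat x_2]}f_1(x_1,y)&\text{if }x_2\le\widehat x_2,\\ \max_{y\in[\widehat x_2,x_2]}f_1(x_1,y)&\text{otherwise,}\end{cases}$$
and define $d_2$ symmetrically. This is a decomposition function for (4). With it, (2) says that the inward component of $f$ is at least $\omega$ on every edge, so the outer rectangle is forward certified for small $\omega$. Replacing $f$ by $-f$ and $w_i$ by $-\widehat w_i$ in the formula shows that the inner rectangle is backward certified. ∎

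To attain Theorem 1, all $k(k-1)$ folds must be real, and every one of them must be used by an annulus. We arrange this by unfolding horizontal inflection points of the first nullcline.

**Theorem 2.** *For every $k\ge3$ there are $\omega>0$ and a polynomial field $f$, with $\deg f_1=k$ and $\deg f_2\le7k-10$, such that (4) has $k\lfloor(k-1)/2\rfloor$ pairwise disjoint certified annuli containing no zero of $f$. In particular, Theorem 1 is sharp for odd $k\ge3$.*

*Proof.* Let $m=\lfloor(k-1)/2\rfloor$, and define
$$a(t)=\prod_{i=1}^m(t-i),\qquad A(t)=3\int_0^ta(u)^2\,du,\qquad\kappa_i=a'(i)^2>0.$$
By Hermite interpolation, there is a polynomial $H$ of degree at most $4m-1$ with
$$H(i)=A(i),\qquad H'(i)=H''(i)=H'''(i)=0,\qquad i=1,\dots,m.$$
Choose $\lambda>\max_i|A(i)|$, and put $B=\lambda T_k$ and $\Psi(x)=B(x_2)-H(x_1)$. For $\epsilon>0$ define
$$\begin{aligned}f_1&=B(x_2)-A(x_1)+\tfrac32\epsilon^2a(x_1)a'(x_1),\\ f_2&=B'(x_2)\left[\tfrac32\epsilon^6a'(x_1)^4\,\Psi-\Psi^3-\epsilon^8a(x_1)a'(x_1)^5\right].\end{aligned}$$
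Since $\deg A=2m+1\le k$, we have $\deg f_1=k$. Since $\deg\Psi\le2k-3$, the bracket has degree at most $6k-9$, so $\deg f_2\le7k-10$.

For each $i$, the equation $B(y)=A(i)$ has $k$ simple real roots. This gives $km$ distinct centers $(i,y)$, independent of $\epsilon$. Near one center, introduce the coordinates
$$x_1=i+\epsilon\xi,\qquad x_2=y+\frac{\kappa_i\epsilon^3}{B'(y)}\,\eta.$$
Uniformly for $(\xi,\eta)\in[-2,2]^2$, as $\epsilon\to0$,
$$\begin{aligned}A(x_1)&=A(i)+\kappa_i\epsilon^3\xi^3+O(\epsilon^4),&H(x_1)&=A(i)+O(\epsilon^4),\\ B(x_2)&=A(i)+\kappa_i\epsilon^3\eta+O(\epsilon^6),&a(x_1)&=a'(i)\epsilon\xi+O(\epsilon^2).\end{aligned}$$
Substitution gives
$$f_1=\kappa_i\epsilon^3\big(g_1+O(\epsilon)\big),\qquad f_2=B'(y)\,\kappa_i^3\epsilon^9\big(g_2+O(\epsilon)\big).$$
The derivative $d\eta/dx_2$ has the sign of $B'(y)$, so Lemma 3 applies at every center once $\epsilon$ is small. The outer rectangles shrink to distinct points as $\epsilon\to0$, so they are eventually disjoint. Fix such an $\epsilon$, and then take $\omega$ small enough for all $km$ annuli. ∎

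When both components obey the same degree bound, we obtain the order of growth but not the exact value.

**Corollary 1.** *For $k\ge3$, the largest possible $N$ in Theorem 1, subject to $f_2$ also being a polynomial of degree at most $k$, lies between $\lfloor(k+1)/4\rfloor^2$ and $k(k-1)/2$.*

*Proof.* Let $q=\lfloor(k+1)/4\rfloor$ and $B=3T_q$. The field
$$f_i(x)=B'(x_i)\,g_i\big(B(x_1),B(x_2)\big)$$
has degree $4q-1\le k$. The set $\{|B|\le2\}$ consists of $q$ disjoint intervals, each mapped diffeomorphically onto $[-2,2]$. Apply Lemma 3 with $\varphi_1=\varphi_2=B$ on each of their $q^2$ products. The upper bound is Theorem 1. ∎

## VI. On Rectilinear Invariant Sets in Higher Dimensions

We now allow any dimension, and we allow the sets to contain zeros of $f$. We first treat the shape that appears in the case study of [1]. A *hyperrectangle with holes* is the closure of $X\setminus\bigcup_jY_j$, where $X$ is a hyperrectangle and the $Y_j$ are finitely many hyperrectangles in its interior, possibly none.

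**Proposition 2.** *Let $K_1,\dots,K_N$ be pairwise disjoint robustly forward invariant hyperrectangles with holes. If a polynomial field $f$ of degree at most $k\ge1$ is nominal on their union, then*
$$N\le k^n+(n-1)(k-1)k^{n-1}\le nk^n.$$
*For $n=2$, the same bound holds with arbitrary rectilinear sets in place of hyperrectangles with holes. For every $n$, the value $\lceil k/2\rceil^n$ is attained by forward certified hyperrectangles.*

*Proof.* Let $\Delta=\det(\partial_lf_i)_{1\le i,l<n}$. After adding a small multiple of $x$ to $f$, we may assume $\Delta\not\equiv0$. After also adding a small generic constant vector, both systems
$$f=0\qquad\text{and}\qquad f_1=\dots=f_{n-1}=\Delta=0$$
have finitely many complex solutions. This is because a polynomial map between varieties of equal dimension has finite generic fibers. The perturbed field is still nominal, and Bézout's theorem bounds the numbers of solutions by $k^n$ and $(n-1)(k-1)k^{n-1}$.

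Each $K_j$ contains the bottom face, in the direction $x_n$, of its outer hyperrectangle. By (3) and the Poincaré–Miranda theorem, that face contains a point with $f_1=\dots=f_{n-1}=0$ and $f_n>0$. For a planar rectilinear set, the bottom segment used in Lemma 2 supplies such a point.

Now maximize $x_n$ over $K_j\cap\{f_1=\dots=f_{n-1}=0,\ f_n\ge0\}$. If $f_n>0$ and $\Delta\ne0$ at the maximizer, then the implicit function theorem and Lemma 1 give a higher point of this set. Hence each $K_j$ contains a solution of one of the two systems.

For the last claim, let $q$ be the largest odd integer not exceeding $k$, and take $\dot x_i=-T_q(x_i)+w_i$. Each coordinate has $\lceil k/2\rceil$ attracting simple zeros. For a small disturbance, small cubes about the resulting sinks satisfy (2) with $d=F$. ∎

For $n\ge3$ this proof does not cover general rectilinear sets. Their cross-sections can be annuli that miss the curve $f_1=\dots=f_{n-1}=0$ altogether. We instead reduce the dimension one coordinate at a time.

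We use three standard facts from real algebraic geometry [9, Chs. 3, 5, 11, 14]. Call a set *small* if it is a Boolean combination of sign conditions on $k^{O(1)}$ polynomials of degree $k^{O(1)}$. A partial map is small if its graph is. Here $k\ge2$, and the numbers of variables and all implied constants depend only on $n$.

- **(F1)** A set defined from small sets by a fixed first-order formula is small.
- **(F2)** A fixed number of small sets admit a cylindrical algebraic decomposition into $k^{O(1)}$ small cells, with each set a union of cells.
- **(F3)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals, and a bounded semialgebraic curve has one-sided limits.

**Theorem 3.** *For each $n$ there is a constant $c_n$ with the following property. For every polynomial field $f$ on $\mathbb R^n$ of degree at most $k\ge2$, there is a set of at most $k^{c_n}$ points, depending only on $f$, that meets every robustly forward invariant rectilinear set on which $f$ is nominal. Consequently, at most $k^{c_n}$ such sets are pairwise disjoint.*

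*Proof.* Let $K$ range over the sets in the statement. For $j=0,\dots,n$, we construct a small partial map $\pi_j$ from $\mathbb R^n$ to itself, depending only on $f$, such that:

1. $\pi_j$ preserves the coordinates $x_{j+1},\dots,x_n$;
2. $\pi_j$ takes finitely many values once those coordinates are fixed;
3. $\pi_j$ is defined on every $K$, and $\pi_j(K)\subseteq K$.

The image of $\pi_n$ is then finite and small. It has $k^{O(1)}$ points by (F2), and it meets every $K$.

Take $\pi_0$ to be the identity, and suppose $\pi:=\pi_{j-1}$ has been constructed.

*Step 1: Branches.* Write $x=(y,z,p)$, where $y\in\mathbb R^{j-1}$, $z=x_j$ and $p\in\mathbb R^{n-j}$. The image $M$ of $\pi$ has finite fibers over $(p,z)$. Let $s(x)=1$ if $f_j(x)\ge0$, and $s(x)=-1$ otherwise. Define
$$\sigma(x)=\lim_{t\downarrow0}\pi\big(x+t\,s(x)e_j\big)$$
wherever the expression is defined for all small $t>0$ and the limit exists. By (F1), $M$ and $\sigma$ are small.

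Apply (F2), in the variable order $(p,z,y,y')$, to the four sets defined by
$$(y,z,p),(y',z,p)\in M;\qquad y=y';\qquad f_j(y,z,p)\ge0;\qquad\sigma(y,z,p)=(y',z,p).$$
Let $C$ be a cell of the induced decomposition of the $(p,z)$-space. The cells over $C$ in the first set have finite fibers, so they are graphs of continuous maps on $C$. Those with $y=y'$ split the part of $M$ over $C$ into disjoint continuous branches $m_1,\dots,m_r:C\to M$.

Since $C$ is connected, the cells over $C$ in the first set correspond exactly to the pairs $(m_a,m_b)$. It follows that $s\circ m_a$ is a constant $s_a$, and that the identity $\sigma\circ m_a=m_b$ holds either everywhere or nowhere on $C$. When it holds, write $\tau(a)=b$. This defines a partial map $\tau$ on $\{1,\dots,r\}$.

*Step 2: The next map.* We define a partial map $\rho$ on $M$. The cell $C$ is either a graph $z=\alpha(p)$ or a band $\alpha(p)<z<\beta(p)$, whose ends may be infinite. Over a graph, let $\rho$ be the identity.

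Over a band, suppose all terms of $a,\tau(a),\tau^2(a),\dots$ are defined, and let $a^*$ be the first periodic term. Define $\rho(m_a(p,z))$ to be the limit of $m_{a^*}(p,z')$, taken as $z'\to\beta(p)$ if $s_{a^*}=1$ and as $z'\to\alpha(p)$ if $s_{a^*}=-1$. Leave it undefined if $a^*$ does not exist or the limit does not exist in $\mathbb R^n$.

Set $\pi_j=\rho\circ\pi$. This map preserves $p$. For fixed $p$, each pair $(C,a)$ contributes at most one value, so properties 1 and 2 hold. There are $k^{O(1)}$ such pairs, and for each of them $\rho$ is defined from small cells by a fixed formula. Hence $\pi_j$ is small.

*Step 3: Invariance.* It remains to show that $\rho$ is defined on $K\cap M$ and maps it into $K$. Only bands need attention. Fix $K$, a band $C$ and a value of $p$, and put
$$Z_a=\{z\in(\alpha(p),\beta(p))\mid m_a(p,z)\in K\}.$$
Each $Z_a$ is relatively closed.

Let $z\in Z_a$ and $x=m_a(p,z)$. By Lemma 1, $x+ts_ae_j\in K$ for all small $t>0$. By induction, its image under $\pi$ lies in $K\cap M$. By (F3), this image equals $m_b(p,z+ts_a)$ for a single index $b$ and all small $t>0$. Letting $t\to0$ gives $\sigma(x)=m_b(p,z)\in K$. Therefore $\tau(a)=b$, and
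$$z\in Z_a\quad\Longrightarrow\quad z+ts_a\in Z_{\tau(a)}\ \text{ for all small }t\ge0.\tag{5}$$

Taking $t=0$ gives $Z_a\subseteq Z_{\tau(a)}$. Thus, if $z\in Z_a$, all iterates of $a$ are defined and $z\in Z_{a^*}$. Around the cycle through $a^*$ these inclusions must be equalities, so $Z_{\tau(a^*)}=Z_{a^*}$.

By (5), the relatively closed set $Z_{a^*}$ now contains, with each of its points, a short interval in direction $s_{a^*}$. It therefore contains the whole interval from $z$ to the corresponding end of the band. Along that interval, $m_{a^*}(p,\cdot)$ stays in the compact set $K$. By (F3) its limit exists and belongs to $K$, and this limit is $\rho(x)$. ∎

**Remark 2.** For an additive disturbance with $0\in\operatorname{int}\mathcal W$, an invertible linear change of coordinates preserves both the degree of $f$ and the property of being nominal. With $k=\deg f$, our upper bounds thus extend to unions of the parallelotopes of [10] that share one shape matrix. They do not cover sets that mix several shape matrices, or the more general shapes of [11]. ∎

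## VII. Case Study

We give an explicit extremal system for $k=3$. Let $B(t)=3T_3(t)=12t^3-9t$, and consider
$$\begin{aligned}\dot x_1&=\tfrac32x_1-x_1^3+B(x_2)+w_1,\\ \dot x_2&=B'(x_2)\left(\tfrac32B(x_2)-B(x_2)^3-x_1\right)+w_2,\end{aligned}$$
with $\mathcal W=[-\frac18,\frac18]^2$. Lemma 3 applies with $(\xi,\eta)=(x_1,B(x_2))$ on each of the three intervals where $|B|\le2$. On these intervals,
$$|B'(\cos\theta)|=9\,|\sin3\theta/\sin\theta|\ge3\sqrt5>1.$$
The margins in the proof of Lemma 3 are therefore at least $1/8$, which suffices for this $\mathcal W$. We obtain three certified annuli, listed below with rounded endpoints.

| Forward certified rectangle | Backward certified rectangle |
|---|---|
| $[-2,2]\times[0.720,\,0.961]$ | $[-0.5,0.5]\times[0.837,\,0.893]$ |
| $[-2,2]\times[-0.241,\,0.241]$ | $[-0.5,0.5]\times[-0.056,\,0.056]$ |
| $[-2,2]\times[-0.961,\,-0.720]$ | $[-0.5,0.5]\times[-0.893,\,-0.837]$ |

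The first nominal component has six folds, given by $x_1=\pm1/\sqrt2$ and $B(x_2)=-x_1$. Each annulus contains two of them. By Theorem 1, no system with a cubic first nominal component has four disjoint robustly invariant rectilinear sets free of nominal equilibria.

## VIII. Conclusion

For systems whose disturbance acts on both sides of every nominal component, this work bounds the number of disjoint invariant sets that can be assembled from finitely many hyperrectangles. In the plane, with one nominal component of odd degree $k\ge3$ and the other unrestricted, the maximum number without nominal equilibria is exactly $k(k-1)/2$, and the forward- and backward-time certificates of [1] attain it. For polynomial nominal fields in any fixed dimension, the count is polynomially bounded in the degree.

Three questions are not settled here. For even $k$, Theorems 1 and 2 differ by $k/2$. The leading constants in Corollary 1 are $1/16$ and $1/2$. For $n\ge3$, we do not know whether the bound of Theorem 3 can be lowered to order $k^n$.

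## References

[1] M. Abate and S. Coogan, "Computing robustly forward invariant sets for mixed-monotone systems," arXiv:2003.05912, 2020.

[2] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," arXiv:2003.07975, 2020.

[3] C. J. Christopher and N. G. Lloyd, "Polynomial systems: A lower bound for the Hilbert numbers," *Proc. Roy. Soc. London A*, vol. 450, pp. 219–224, 1995.

[4] E. Lundberg, "A quartic lower bound for the Hilbert number," arXiv:2612.01169, 2026.

[5] OpenAI, "Uniform bounds for planar polynomial limit cycles," preprint, github.com/openai/math, 2026.

[6] M. Bobieński and H. Żołądek, "A counterexample to a multidimensional version of the weakened Hilbert's 16th problem," *Moscow Math. J.*, vol. 7, pp. 1–20, 2007.

[7] O. Eshkobilov, S. Kadyrov, and K. Mamayusupov, "Limit-cycle replication via Chebyshev pullbacks and a quadratic ceiling for separable schemes," arXiv:2604.12883, 2026.

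[8] E. F. Mishchenko and N. Kh. Rozov, *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum, 1980.

[9] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[10] M. Abate and S. Coogan, "Improving the fidelity of mixed-monotone reachable set approximations via state transformations," arXiv:2010.01065, 2020.

[11] A. Harapanahalli and S. Coogan, "Parametric reachable sets via controlled dynamical embeddings," arXiv:2504.06955, 2025.
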